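\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\cP{\mathcal{P}}
\newcommand\one{\mathbf{1}}
\newcommand\piref{\pi_{\mathrm{ref}}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Which Regularizers Admit Direct Preference Optimization?\\
A Complete Classification in Finite MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct preference optimization relies on an identity that expresses the reward
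of a trajectory through the action probabilities of the optimal regularized
policy along that trajectory. Such identities are known for particular families
of regularizers, including the mirror maps of Alfano et al. We determine all the
regularizers that have one, in every finite episodic MDP. They are sums of terms
indexed by groups of states, and the dominators of the transition graph
prescribe the arguments of each term. Every regularizer of this form has an
explicit implicit reward, which is exact up to a function of the initial state
and a martingale generated by the transitions. No other convex or continuously
differentiable regularizer has an implicit reward that can be evaluated along
the trajectory without the transition probabilities. We then show that a
margin-based preference objective recovers the solutions of a convex regularized
problem if and only if the regularizer has this form and the transitions are
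deterministic. Lastly, we find the exact scope of the identity of Alfano et al.,
which is narrower than stated.
\end{abstract}

\section{Introduction}

Preference-based reinforcement learning usually fits a reward to comparisons and
then optimizes a policy against it \citep{christiano}. Direct Preference
Optimization (DPO) needs only one stage \citep{dpo}. With a KL penalty, the
reward is a log-likelihood ratio of the optimal policy, up to a term that
cancels in comparisons. The method is practical because this ratio is
\emph{local}: to evaluate it on a trajectory, one only queries the policy at the
states of that trajectory.

Much work has gone into replacing the KL penalty while keeping such an identity.
\citet[Theorem~3.1]{alfano} state one for the Bregman divergences of
$0$-potential mirror maps, and use it to define a search space of preference
objectives. When a whole response counts as one action, identities are known for
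$f$-divergences \citep{wang,huang}, their nonconvex analogues \citep{pipano},
and arbitrary Bregman divergences \citep{zhou}. In sequential problems, they are
known for the KL penalty \citep{rtoq,xie,xiong}, and they follow for
state-by-state penalties from work on inverse reinforcement learning
\citep{jeon}. Each of these results starts from a chosen family of regularizers.
To our knowledge, the set of all regularizers with a local identity has not been
determined, even for autoregressive generation.

We determine this set for every finite episodic MDP. Transitions may be random,
different histories may lead to the same state, and the regularizer need not be
separable, convex, or a divergence. Our contributions are the following.
\begin{enumerate}[leftmargin=0.7cm]
\item We prove a reward identity for a class of regularizers that is read off
the transition graph (Theorem~\ref{thm:main}(i)). The class contains the
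sequence-level and state-level penalties above whenever they are continuously
differentiable. It also contains penalties on prefixes and penalties that couple
several decisions.
\item We prove that the class cannot be enlarged (Theorem~\ref{thm:main}(ii)).
This is the main technical result.
\item We characterize the convex regularized problems that are solved exactly by
some objective based on a difference of local scores, whether or not that
objective was derived from a reward identity (Theorem~\ref{thm:obj}).
\item We show that the formula of \citet{alfano} requires deterministic
transitions. If two histories merge, it also forces the KL penalty, apart from
the case of two actions and horizon two (Proposition~\ref{prop:scope}).
\end{enumerate}

\section{Preliminaries}

We consider an MDP with horizon $T$, a finite action set $\A$ with $|\A|\ge2$,
and a finite state set $\S=\S_0\sqcup\dots\sqcup\S_{T-1}$. The initial
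distribution $\mu$ has support $\S_0$, and the kernel $P$ moves from $\S_t$ to
$\S_{t+1}$. Any episodic MDP takes this form once time is appended to the state.
We assume that every state is reachable, and the words \emph{earlier} and
\emph{later} compare time indices. Trajectories $\tau=(s_t,a_t)_{t=0}^{T-1}$ and
histories $h_t=(s_0,a_0,\dots,s_t)$ are always taken to be feasible. For a state
$s$ on $\tau$, we denote by $a_s$ the action that $\tau$ takes there. Let $\cP$
be the set of kernels with the same support as the true one. It has a single
element if the MDP is deterministic.

A \emph{policy} $\pi$ is a family of distributions $\pi_s=\pi(\cdot|s)$, and
$\Pi_+$ is the set of policies with all entries positive. A \emph{strategy}
$\nu$ may also depend on the history. Under $\nu$ and $P$, we write $\E_P^\nu$
for the expectation, $d_P^\nu(s)$ for the probability of visiting $s$, and
$d^\nu_P(s,a)$ for the probability of visiting $s$ and playing $a$. The
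subscript $P$ is dropped when it is clear. The occupancy measures $d^\nu$ form a
polytope, and $\pi\mapsto d^\pi$ is a diffeomorphism from $\Pi_+$ onto its
relative interior, with inverse $\pi(a|s)=d(s,a)/d(s)$
\citep[see][]{puterman,altman}. A reward is any $r:\S\times\A\to\R$. We set
$r(\tau)=\sum_t r(s_t,a_t)$ and $\pi(\tau)=\prod_t\pi(a_t|s_t)$.

\subsection{Regularized alignment}

A \emph{regularizer} is a family $\Omega=(\Omega_P)_{P\in\cP}$ of real functions
on $\Pi_+$, each of which is convex or $C^1$ as a function of $d_P^\pi$. We
index by $P$ because even the KL penalty is an expectation over the dynamics. No
relation between the members of the family is assumed. For $\beta>0$, the
regularized problem is
\begin{equation}\label{eq:problem}
\pi^\star\in\argmax_{\pi\in\Pi_+}\;\E_P^\pi\, r(\tau)-\beta\,\Omega_P(\pi).
\end{equation}
We call $\pi$ \emph{critical} for $r$ if it solves \eqref{eq:problem} or, when
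$\Omega_P$ is $C^1$, if it is a stationary point of \eqref{eq:problem}. For
convex $\Omega_P$, the critical policies are exactly the solutions. By shifting
and rescaling, allowing all real rewards at one value of $\beta$ is equivalent
to allowing rewards in $[0,1]$ at all values of $\beta$.
Appendix~\ref{app:boundary} explains the restriction to $\Pi_+$.

\subsection{Mirror maps}

A $0$-potential \citep{krichene} is an increasing $C^1$-diffeomorphism $\phi$
from an interval $(-\infty,u)$, with $u\le+\infty$, onto $(0,\infty)$. The
gradient of its mirror map applies $\phi^{-1}$ to each coordinate. For the
associated Bregman penalty with reference policy $\piref\in\Pi_+$,
\citet[Theorem~3.1]{alfano} state that the optimal policy satisfies
\begin{equation}\label{eq:mpo}
r(\tau)=\beta\phi^{-1}(\pi^\star(\tau))-\beta\phi^{-1}(\piref(\tau))+c(s_0).
\end{equation}

\subsection{Dominators and blocks}

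We borrow two notions from the analysis of control-flow graphs
\citep{prosser,ferrante}. A state $u$ \emph{dominates} $s$ if $u$ is not later
than $s$ and every trajectory through $s$ visits $u$. The latest dominator of
$s$ other than $s$, if there is one, is denoted by $b(s)$. A history ending at a
state can be joined to any continuation from that state, so the dominators of
$s$ are $s,b(s),b(b(s)),\dots$

A \emph{block} is a maximal set of states that are visited by exactly the same
trajectories. For a block $C$, let $s_C$ be its earliest state and let
$d^\nu(C)=d^\nu(s_C)$.

A state $u$ not later than $s$ is \emph{sure} for $s$ if every trajectory
through $u$ visits $s$. It is \emph{dead} for $s$ if no such trajectory does,
and \emph{open} for $s$ otherwise. All these notions depend only on the support
of $P$.

\section{Direct Regularizers}

We first make precise the kind of identity we are looking for. A
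\emph{transition martingale} is a function of the form
\[
M(\tau)=\sum_{t=0}^{T-2}\big(V(h_{t+1})-\E_P[V(h_{t+1})\mid h_t,a_t]\big),
\]
where $V$ is a real function on histories. It has mean zero under every
strategy, and it vanishes if $P$ is deterministic.

\begin{definition}\label{def:direct}
A \emph{local score} assigns to each $\pi\in\Pi_+$ and each trajectory $\tau$ a
number $\rho_\pi(\tau)$ that depends on $\pi$ only through
$(\pi_s)_{s\in\tau}$. A regularizer is \emph{direct} if there is a local score
$\rho$ with the following property. For every $P\in\cP$, every reward $r$ and
every policy $\pi^\star$ critical for $r$, there are a function $c$ and a
transition martingale $M$ such that
\begin{equation}\label{eq:identity}
r(\tau)=\beta\rho_{\pi^\star}(\tau)+c(s_0)+M(\tau)\qquad\text{for all }\tau .
\end{equation}
\end{definition}

The score need not be continuous or additive over time, and it may use a
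reference policy and the transition graph. It may not use the transition
probabilities, which an offline learner does not know. In a deterministic MDP
this restriction is void. A martingale term already appears for the KL penalty
\citep{xiong}, and no regularizer avoids it. Indeed, if $0<P(s'|s,a)<1$,
consider the shaping reward \citep{ng}
\begin{equation}\label{eq:shaping}
m(u,a')=\one\{u=s'\}-P(s'|u,a'),
\end{equation}
where the second term is zero unless $u$ is in the layer of $s$. It has mean
zero under every strategy, so $r$ and $r+m$ have the same critical policies. Yet
$m(\tau)$ is not a function of $s_0$.

Next, we describe the quantities that a direct regularizer may depend on. A
state $s$ is \emph{settled} if no state later than $b(s)$ is open for $s$. When
$b(s)$ does not exist, we require that no state at all be open for $s$. If $s$
is settled and $b(s)$ exists, each successor of $b(s)$ is sure or dead. We call
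an action at $b(s)$ \emph{sure} if all its successors are sure, and \emph{mixed}
if it has successors of both kinds. The \emph{entrances} of $s$ are the set of
sure actions, if it is nonempty, and the singletons $\{a\}$ with $a$ mixed.

\begin{definition}\label{def:coords}
A state $s$ is
\begin{itemize}[leftmargin=0.6cm,itemsep=0pt]
\item \emph{simple} if it is settled and either $b(s)$ does not exist or $s$ has
exactly one entrance $I(s)$;
\item \emph{transparent} if $b(s)$ exists and all dominators of $s$, including
$s$, are simple;
\item \emph{split} if it is settled, it has exactly two entrances, their union
is $\A$, and no state is open for $b(s)$. In this case we fix one of the two
entrances and call it $I(s)$.
\end{itemize}
For a block $C$, write $b=b(s_C)$ and $I=I(s_C)$ when these exist. The vector of
\emph{coordinates} $y_C(\pi)$ consists of:
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm,itemsep=0pt]
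\item the distributions $\pi_s$ for $s\in C$;
\item if $s_C$ is simple and $b$ exists, the distribution $w_C$ obtained by
conditioning $\pi_b$ on $I$;
\item if $s_C$ is transparent, the number $x_C=\prod_v\pi(I(v)\,|\,b(v))$, where
$v$ ranges over the dominators of $s_C$ for which $b(v)$ exists; if $s_C$ is
split, the number $x_C=\pi(I\,|\,b)$.
\end{enumerate}
\end{definition}

Since $b\notin C$, we have $I\ne\A$. Hence $y_C$ ranges over a product of open
simplices and, in case (c), the interval $(0,1)$. Let $e_a$ be the point mass at
$a$. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider functions of the form
\begin{equation}\label{eq:form}
\Omega_P(\pi)=\sum_{\text{blocks }C}d_P^\pi(C)\,f_C\big(y_C(\pi)\big),
\qquad f_C\in C^1 .
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item For any choice of the functions $f_C$, the regularizer \eqref{eq:form} is
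direct, with score
\begin{equation}\label{eq:score}
\begin{aligned}
\rho_\pi(\tau)=\sum_{C\text{ visited by }\tau}\Big[f_C
&+\sum_{s\in C}\langle\nabla_{\pi_s}f_C,\,e_{a_s}-\pi_s\rangle
+\langle\nabla_{w}f_C,\,e_{a_b}-w_C\rangle\\
&+\big(x_C-\one\{a_b\notin I\}\big)\,\partial_xf_C\Big].
\end{aligned}
\end{equation}
Here $b$ and $I$ are those of $C$, all functions are evaluated at $y_C(\pi)$,
and terms for absent coordinates are omitted.
\item Conversely, if $\Omega$ is direct, then for each $P\in\cP$ there are
functions $f_C$ such that \eqref{eq:form} holds.
\end{enumerate}
\end{theorem}

Thus a penalty on the true MDP belongs to a direct regularizer if and only if it
has the form \eqref{eq:form}. The proof is in Appendix~\ref{app:main}. Part (i)
is a computation of derivatives in the occupancy measure. For part (ii), we
write $\Omega_P$ as a telescoping sum with one term per state $s$. Locality
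shows that this term is $d^\pi(s)$ times a function of the policy at the
dominators of $s$. It also gives the term a score that vanishes on trajectories
missing $s$. Comparing strategies that avoid $s$ in different ways then removes
all dependence except that on $y_C$. We now specialize the theorem to three
kinds of MDP.

\paragraph{Trees} Suppose that every state has a single history. This covers
text generation, multi-turn dialogue with random replies, and any MDP in which
policies and rewards may depend on the history. Blocks are then singletons, and
every non-initial state $s$ is transparent. Its coordinate $x_s$ is the product
of the action probabilities leading to $s$. Set $x_s=1$ for initial states, and
let $q_s$ be the product of the initial and transition probabilities leading to
$s$. With $F_s(xp)=xf_{\{s\}}(x,p)$, equations \eqref{eq:form} and
\eqref{eq:score} become
\begin{equation}\label{eq:tree}
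\Omega_P(\pi)=\sum_s q_s\,F_s(x_s\pi_s),\qquad
\rho_\pi(\tau)=\sum_{t}(\partial_{a_t}F_{s_t})(x_{s_t}\pi_{s_t}),
\end{equation}
up to a term absorbed in $c(s_0)$. So each node may carry an arbitrary function
of the masses of its children, and these are the only possibilities.

To recover \eqref{eq:mpo}, set $F_s=0$ except on the last layer. There, writing
$\tau_a$ for the trajectory that ends with $(s,a)$, take
\begin{equation}\label{eq:bregman}
F_s(z)=\sum_a\int_{\piref(\tau_a)}^{z_a}
\big(\phi^{-1}(v)-\phi^{-1}(\piref(\tau_a))\big)\,\dd v .
\end{equation}
This is the Bregman divergence between trajectory probabilities that is
differentiated in the proof of \citet{alfano}. Theorem~\ref{thm:main} gives
\eqref{eq:mpo} on deterministic trees, and the same formula with $M(\tau)$ added
on all trees. The choice $F_s(z)=\sum_a\piref(\tau_a)f(z_a/\piref(\tau_a))$
gives $f$-divergences. Terms on inner layers give divergences between
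distributions of prefixes, with a different mirror map at each depth if desired.

\paragraph{No dominators} Suppose that no state has a dominator other than
itself. This holds, for instance, if each layer has at least two states and all
transitions between consecutive layers are possible. Then \eqref{eq:form} reads
$\Omega_P(\pi)=\E_P^\pi\sum_tf_{s_t}(\pi_{s_t})$, and \eqref{eq:score} is the
sum along $\tau$ of the reward of \citet[Lemma~1]{jeon}. Part (ii) shows that
these state-by-state penalties are the only direct ones in such MDPs.

\paragraph{Intermediate graphs} Other graphs allow further terms. Decisions in
one block may be coupled arbitrarily. Suppose next that a state $s$ is reached
only from $b$, through several actions that each lead to it surely, such as
different wordings of one tool call. Then the choice $w_C$ among these actions
may be coupled with the decision at $s$, however $b$ is reached. The quantities
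$d^\pi(C)$, $d^\pi(C)w_C$ and $d^\pi(C)\pi_s$ are linear in $d^\pi$. Hence every
convex $f_C$ that does not involve $x_C$ contributes a convex term to
\eqref{eq:form}.

\section{Consequences for Preference Objectives}

\subsection{Exact objectives}

A reward identity is one way to derive a preference objective. One might hope
that some other objective could handle a regularizer that is not direct. We rule
this out for objectives of the shape used by \citet{tang} and \citet{alfano},
\begin{equation}\label{eq:objective}
\max_{\pi\in\Pi_+}\;\E\,g\big(\rho_\pi(\tau_w)-\rho_\pi(\tau_l)\big).
\end{equation}
Here $g:\R\to\R$ is strictly increasing and $\rho$ is a local score. A pair
$\{\tau,\tau'\}$ is drawn from a distribution $Q$ whose support is the set of
all pairs of distinct trajectories with a common initial state. The trajectory
$\tau$ wins with probability $\sigma(r(\tau)-r(\tau'))$, where $\sigma$ is the
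logistic function \citep{bt}. For a fixed $P$, we call $(g,\rho)$ \emph{exact}
if, for all $r$ and $Q$, the maximizers of \eqref{eq:objective} are the
solutions of \eqref{eq:problem}.

\begin{theorem}\label{thm:obj}
Let $T\ge2$. Suppose that $\Omega_P$ is convex and that \eqref{eq:problem} has a
solution for every reward. An exact pair $(g,\rho)$ exists if and only if $P$ is
deterministic and $\Omega_P$ has the form \eqref{eq:form}. In that case,
$g(z)=\log\sigma(\beta z)$ and the score \eqref{eq:score} form an exact pair.
\end{theorem}

The proof is in Appendix~\ref{app:obj}. In this theorem, both $g$ and $\rho$ may
be chosen with knowledge of $P$.

\subsection{Scope of the mirror-map identity}

The identity \eqref{eq:mpo} is stated by \citet{alfano} for general MDPs. Its
proof optimizes the numbers $\pi(\tau)$ over a simplex, which is justified on
deterministic trees. In general the identity is false. For example, let $T=2$,
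let $\piref$ be uniform, and let every action at $s_0$ lead to $u$ or $v$ with
equal probability. Give reward $1$ at $u$ and $0$ elsewhere. Then \eqref{eq:mpo}
implies $\pi^\star(a|u)>\pi^\star(a|v)$ for all $a$, which is impossible.

The next result gives the exact scope. It makes no reference to an optimization
problem, so it applies however the Bregman penalty is interpreted.

\begin{proposition}\label{prop:scope}
Let $(|\A|,T)\ne(2,2)$, let $\phi$ be a $0$-potential, and let
$\piref\in\Pi_+$. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm,itemsep=0pt]
\item For every reward, there are $\pi^\star\in\Pi_+$ and $c$ that satisfy
\eqref{eq:mpo} for all $\tau$.
\item The kernel is deterministic, and either every state has a single history,
or $\phi^{-1}(x)=\alpha\log x+\gamma$ on $(0,1)$ for some $\alpha>0$ and
$\gamma\in\R$.
\end{enumerate}
\end{proposition}

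The proof is in Appendix~\ref{app:scope}.

\section{Conclusion}

We have found all the regularizers whose optimal policies determine the reward
through their action probabilities along a trajectory. The answer depends only
on the transition graph and comes with an explicit score. For the convex
problems of Theorem~\ref{thm:obj} with deterministic transitions, the same class
describes what a margin-based objective with a local score can solve exactly. A
search over such problems can therefore parametrize the functions $f_C$ with no
loss of generality. Our results concern finite MDPs and population objectives,
and they do not say which member of the class performs best on finite data.

\appendix

\section{Related Work}

\paragraph{Other penalties for DPO} Besides \citet{alfano}, the closest results
in the one-step setting are the following two. \citet{zhou} derive the reward
identity for Bregman divergences that need not be separable. \citet{pipano}
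characterize the functions $f$, convex or not, for which the $f$-DPO identity of
\citet{wang} holds, by showing that this happens exactly when solutions are
positive. With one step, every function of the action distribution is local in
our sense, so the question studied here does not arise. It arises when a
response is generated token by token. Equation \eqref{eq:tree} then identifies
the Bregman divergences on responses whose implicit reward can be evaluated from
one pass over the response.

\paragraph{Sequential problems} \citet{rtoq} and \citet{xie} prove the KL
identity for deterministic transitions, and \citet{xiong} obtain the martingale
term for random ones. They also observe that this term biases the DPO loss.
Theorem~\ref{thm:obj} extends that observation to all pairs $(g,\rho)$ and to
general convex penalties. \citet{xu} keep the KL penalty and carry bounds on the
reward through the change of variables. For the state-by-state penalties of
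\citet{geist}, \citet{jeon} give a reward that makes a prescribed policy
optimal, and identify it with the gradient in the occupancy measure. Our proof
of Theorem~\ref{thm:main}(i) extends their calculation. None of these works
gives a converse like Theorem~\ref{thm:main}(ii).

\paragraph{Scoring rules} The first two terms in \eqref{eq:score} follow the
representation of proper scoring rules by \citet{savage}. The idea that a local
gradient forces an additive decomposition appears in \citet{dawid}. They study
scores that depend on the probabilities of neighboring outcomes, and decompose
the entropy over the cliques of a graph. Our scores depend instead on
conditional distributions along a path. They are also determined only up to
transition martingales, and their domain is an occupancy polytope.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A differential form of the identity}

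For a $C^1$ function $F$ on $\Pi_+$, let $\partial_{s,a}F(\pi)$ be its
derivative when $\pi_s$ moves in the direction $e_a-\pi_s$. These directions
span the tangent space at $\pi_s$, and
\begin{equation}\label{eq:centered}
\sum_a\pi(a|s)\,\partial_{s,a}F(\pi)=0 .
\end{equation}
Let $D^\nu F(\pi)$ be the derivative of $F$ when $d^\pi$ moves in the direction
$d^\nu-d^\pi$. In this direction, $\pi_s=d(s,\cdot)/d(s)$ has derivative
$\sum_ad^\nu(s,a)(e_a-\pi_s)/d^\pi(s)$. Therefore
\begin{equation}\label{eq:chain}
D^\nu F(\pi)=\sum_{s,a}\frac{d^\nu(s,a)}{d^\pi(s)}\,\partial_{s,a}F(\pi).
\end{equation}
By \eqref{eq:centered}, a state at which $\nu$ always plays $\pi_s$ contributes
zero to this sum.

\begin{lemma}\label{lem:null}
Call a function $N$ on trajectories \emph{null} if $\E^\nu N$ is the same for
all strategies $\nu$. Then $N$ is null if and only if $N(\tau)=c(s_0)+M(\tau)$
for some function $c$ and some transition martingale $M$.
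\end{lemma}

\begin{proof}
Functions of this form are clearly null. Let $N$ be null. The uniform policy
reaches every history $h$ with positive probability. Changing it only from $h$
onwards shows that $\E[N\mid h]$ does not depend on how one continues from $h$.
Call this value $V(h)$. Then $\E[V(h_{t+1})\mid h_t,a_t]=V(h_t)$ and
$N(\tau)=V(h_{T-1})$. Telescoping gives the claim with $c(s_0)=V(s_0)$.
\end{proof}

\begin{lemma}\label{lem:grad}
A regularizer is direct with local score $\rho$ if and only if every $\Omega_P$
is $C^1$ and
\begin{equation}\label{eq:grad}
D^\nu\Omega_P(\pi)=\E_P^\nu\rho_\pi-\E_P^\pi\rho_\pi
\qquad\text{for all }P\in\cP,\ \pi\in\Pi_+\text{ and strategies }\nu .
\end{equation}
\end{lemma}

\begin{proof}
We work in the affine hull of the occupancy polytope. A policy $\pi$ is critical
for $r$ exactly when $r/\beta$ represents the gradient of $\Omega_P$ at $d^\pi$,
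or a subgradient in the convex case. In particular, every $\pi\in\Pi_+$ is
critical for some reward.

Suppose that $\Omega$ is direct and $\Omega_P$ is convex. If $\pi$ is critical
for both $r$ and $r'$, then $r-r'$ is null by \eqref{eq:identity}, so the two
rewards represent the same subgradient. A convex function with a unique
subgradient at each point of an open set is $C^1$ there
\citep[Theorems 25.1 and 25.5]{rockafellar}.

We may thus assume that $\Omega_P$ is $C^1$. Criticality then means that
$\E^\nu r-\E^\pi r=\beta D^\nu\Omega_P(\pi)$ for all $\nu$. By
Lemma~\ref{lem:null}, the identity \eqref{eq:identity} at $\pi$ means that
$\E^\nu r-\E^\pi r=\beta(\E^\nu\rho_\pi-\E^\pi\rho_\pi)$ for all $\nu$.
Comparing the two conditions proves the lemma.
\end{proof}

\subsection{Facts about the graph}

Suppose that $s$ is settled and that $b=b(s)$ exists. Let $q(a)$ be the
probability that the successor of $(b,a)$ is sure for $s$. This is also the
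probability of reaching $s$ after $(b,a)$, whatever the history and the
strategy. Hence
\begin{equation}\label{eq:reach}
d^\nu(s)=\sum_ad^\nu(b,a)\,q(a).
\end{equation}
The function $q$ is constant and positive on each entrance, and zero outside the
entrances. If no state is open for a state $v$, then $d^\nu(v)$ is the
$\mu$-measure of the initial states that are sure for $v$, so it does not depend
on $\nu$. Applying these facts along the chain of dominators shows that
\begin{equation}\label{eq:transparent}
d^\pi(C)/x_C(\pi)\ \text{ does not depend on $\pi$ when $s_C$ is transparent.}
\end{equation}

\begin{lemma}\label{lem:open}
Let $u$ be a latest state that is open for $v$. There are an action $a_0$ and a
successor $u_0$ of $(u,a_0)$, dead for $v$, with the following property. For
$P\in\cP$, let $P^0$ be obtained by replacing $P(\cdot|u,a_0)$ with the point
mass at $u_0$. Then $\partial_{u,a_0}d^\pi_{P^0}(v)<0$ for all $\pi\in\Pi_+$.
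For each $\pi$, the same inequality holds for some kernel in $\cP$ that differs
from $P$ only at $(u,a_0)$.
\end{lemma}

\begin{proof}
Every successor of $u$ is sure or dead, and both kinds occur. The set of actions
with a dead successor and the set of actions with a sure successor are therefore
nonempty, and they cover $\A$. Since $|\A|\ge2$, we can choose $a_0$ in the
first set and $a_1\ne a_0$ in the second. Under $P^0$, the probability of
reaching $v$ is zero after $(u,a_0)$ and positive after $(u,a_1)$. Hence
\[
\partial_{u,a_0}d^\pi_{P^0}(v)
=-d^\pi(u)\,\Pr\nolimits^\pi_{P^0}(\text{visit }v\mid\text{visit }u)<0 .
\]
The last claim follows by continuity.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $F$ be $C^1$ on $\Pi_+$. If $\dd F$ vanishes on $\ker\dd y_C$ at every
point, then $F=f\circ y_C$ for a $C^1$ function $f$.
\end{lemma}

\begin{proof}
Consider the states $b(v)$ with $I(v)\ne\A$ that enter $w_C$ or $x_C$. At each
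of them, take as coordinates the number $z_v=\pi(I(v)|b(v))\in(0,1)$ and the
conditional distributions on $I(v)$ and on its complement. Then $y_C$ consists
of some of the coordinates and, possibly, the product of the $z_v$. Such a map
is a submersion with connected fibers and a smooth right inverse. So $F$ is
constant on the fibers, and we take $f$ to be $F$ composed with the right
inverse.
\end{proof}

\subsection{Proof of part (i)}

The score \eqref{eq:score} is local, because $y_C$ involves only states of $C$
and their dominators. By Lemma~\ref{lem:grad} and linearity, it suffices to
check \eqref{eq:grad} for one block. Write $f,w,x$ for $f_C,w_C,x_C$, and
$\one_C$ for the indicator that $\tau$ visits $C$. The product rule gives
\[
D^\nu\big[d^\pi(C)f\big]=\big(d^\nu(C)-d^\pi(C)\big)f
+d^\pi(C)\Big[\sum_{s\in C}\langle\nabla_{\pi_s}f,D^\nu\pi_s\rangle
+\langle\nabla_wf,D^\nu w\rangle+\partial_xf\,D^\nu x\Big].
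\]
The first term is $(\E^\nu-\E^\pi)[\one_Cf]$. It remains to prove that
\begin{align}
d^\pi(C)\,D^\nu\pi_s&=(\E^\nu-\E^\pi)\big[\one_C\,(e_{a_s}-\pi_s)\big],
\label{eq:one}\\
d^\pi(C)\,D^\nu w&=(\E^\nu-\E^\pi)\big[\one_C\,(e_{a_b}-w)\big],
\label{eq:two}\\
d^\pi(C)\,D^\nu x&=(\E^\nu-\E^\pi)\big[\one_C\,(x-\one\{a_b\notin I\})\big].
\label{eq:three}
\end{align}

Equation \eqref{eq:one} follows from \eqref{eq:chain}, since
$d^\pi(s)=d^\pi(C)$ and the expectation under $\pi$ is zero.

For \eqref{eq:two}, write $d(b,I)=\sum_{a\in I}d(b,a)$. Differentiating
$w(a)=d(b,a)/d(b,I)$ gives
$D^\nu w=\sum_{a\in I}d^\nu(b,a)(e_a-w)/d^\pi(b,I)$. Since $s_C$ is simple,
$d^\pi(C)=q\,d^\pi(b,I)$, where $q$ is the value of $q(\cdot)$ on $I$. The left
side of \eqref{eq:two} is thus
$\sum_{a\in I}q\,d^\nu(b,a)(e_a-w)=\E^\nu[\one_C(e_{a_b}-w)]$. The expectation
under $\pi$ is again zero.

For \eqref{eq:three}, suppose first that $s_C$ is transparent. Then $a_b\in I$
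whenever $C$ is visited, and by \eqref{eq:transparent} both sides equal
$x\,(d^\nu(C)-d^\pi(C))$. Suppose now that $s_C$ is split. Then $d(b)$ does not
depend on the strategy. Let $q$ and $q'$ be the values of $q(\cdot)$ on $I$ and
on its complement, and let $x^\nu=d^\nu(b,I)/d(b)$. We have $D^\nu x=x^\nu-x$
and
\[
\E^\nu\big[\one_C(x-\one\{a_b\notin I\})\big]
=d(b)\big[q\,x^\nu x-q'(1-x^\nu)(1-x)\big].
\]
The right side is affine in $x^\nu$ with slope $d(b)[qx+q'(1-x)]=d^\pi(C)$. This
proves \eqref{eq:three}. \qed

\subsection{Proof of part (ii)}

Let $\Omega$ be direct with score $\rho$, so that \eqref{eq:grad} holds. Fix the
kernel $P^\circ\in\cP$ for which we want to prove \eqref{eq:form}. Choose a
total order $\prec$ on $\S$ in which earlier states come first. Let $p^\circ$ be
the uniform distribution on $\A$.

Fix a state $s$, and let $C$ be its block. Let $\cP_s$ be the set of kernels in
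$\cP$ that differ from $P^\circ$ only at states earlier than $s$. For a strategy
$\nu$ and a positive distribution $p$ on $\A$, let $\nu[p]$ follow $\nu$ at the
states $u\prec s$, play $p$ at $s$, and play $p^\circ$ at the states $u\succ s$.
For $P\in\cP_s$, define a $C^1$ function $k_s$ by
\begin{equation}\label{eq:k}
\Omega_P(\pi[p])-\Omega_P(\pi[p^\circ])=d_P^\pi(s)\,k_s(\pi,p).
\end{equation}
In Steps 1--4 we fix $p$, write $k=k_s(\cdot,p)$, and prove that
\begin{equation}\label{eq:goal}
\dd k\ \text{ vanishes on }\ \ker\dd y_C .
\end{equation}

\paragraph{Step 1: only dominators matter.}
For a history $h$ ending at $s$, let $R_{\pi,p}(h,a)$ be the expectation of
$\rho_{\pi[p]}(\tau)$ given $(h,a)$, when all subsequent actions are uniform.
This number is the same for all $P\in\cP_s$. By locality, it depends on $\pi$
only at the states of $h$ earlier than $s$.

Apply \eqref{eq:grad} at $\pi[p]$, with the strategy that follows $\pi[p]$
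except that it plays $a$ at the history $h$. Only $s$ contributes to
\eqref{eq:chain}. After dividing by the probability of $h$, we get
\[
\frac{(\partial_{s,a}\Omega_P)(\pi[p])}{d_P^\pi(s)}
=R_{\pi,p}(h,a)-\langle p,R_{\pi,p}(h,\cdot)\rangle .
\]
This holds for every positive $p$. Integrating along
$p_\lambda=p^\circ+\lambda(p-p^\circ)$ yields
\[
k(\pi)=\int_0^1\langle p-p^\circ,R_{\pi,p_\lambda}(h,\cdot)\rangle\,\dd\lambda
\qquad\text{for every history $h$ ending at $s$.}
\]
Hence $k$ is the same for all $P\in\cP_s$. If $u$ does not dominate $s$, we can
choose $h$ to avoid $u$, so $k$ does not depend on $\pi_u$.

A dominator $u$ of $s$ that is not earlier than $s_C$ belongs to $C$. Indeed,
any continuation from $u$ can be joined to a history through $s_C$, and
therefore visits $s$. So the dominators of $s$ outside $C$ are exactly the
dominators of $s_C$ other than $s_C$. If there are none, \eqref{eq:goal} holds.
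We assume from now on that $b=b(s_C)$ exists.

\paragraph{Step 2: a score that vanishes away from $s$.}
By \eqref{eq:chain}, applying $D^\nu$ to the function
$\pi\mapsto\Omega_P(\pi[p])$ gives $(D^{\nu[p]}\Omega_P)(\pi[p])$. By
\eqref{eq:grad}, this equals
$\E^{\nu[p]}\rho_{\pi[p]}-\E^{\pi[p]}\rho_{\pi[p]}$. Subtract the same identity
with $p^\circ$ in place of $p$. A trajectory that misses $s$ has the same
probability in the two identities and, by locality, the same score. Such
trajectories cancel, and we obtain
\[
D^\nu\big[d^\pi(s)k\big]=(\E^\nu-\E^\pi)\big[\one_C\,\zeta_\pi(h)\big],\qquad
\zeta_\pi(h)=\langle p,R_{\pi,p}(h,\cdot)\rangle
-\langle p^\circ,R_{\pi,p^\circ}(h,\cdot)\rangle,
\]
where $h$ is the part of $\tau$ that ends at $s$. Define
\[
\eta_\pi(\tau)=\one_C\Big(\zeta_\pi(h)-k(\pi)
-\sum_{u\in C}\partial_{u,a_u}k(\pi)\Big),\qquad
\kappa(\nu)=\sum_{u\text{ dominates }b}\ \sum_a
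\frac{d^\nu(u,a)}{d^\pi(u)}\,\partial_{u,a}k(\pi).
\]
Expand $D^\nu[d^\pi(s)k]$ by the product rule and \eqref{eq:chain}, and use
$d^\pi(u)=d^\pi(s)$ for $u\in C$. This gives, for all $P\in\cP_s$,
$\pi\in\Pi_+$ and strategies $\nu,\nu'$,
\begin{equation}\label{eq:key}
\E_P^\nu\eta_\pi-\E_P^{\nu'}\eta_\pi
=d_P^\pi(s)\,\big(\kappa(\nu)-\kappa(\nu')\big).
\end{equation}
We record three facts.
\begin{itemize}[leftmargin=0.6cm,itemsep=0pt]
\item The score $\eta$ is local, is the same for all $P\in\cP_s$, and vanishes
on trajectories that miss $C$.
\item The number $\kappa(\nu)$ depends on $\pi$ and $\nu$ only at $b$ and at
states earlier than $b$. It depends on $P$ only at states earlier than $b$.
\item If $\nu$ follows $\pi$ except that it plays $a$ at a dominator $u$ of $b$,
then $\kappa(\nu)=\partial_{u,a}k(\pi)$. Also, $\kappa(\pi)=0$.
\end{itemize}

\paragraph{Step 3: $s_C$ is not settled.}
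Let $u$ be a latest state that is open for $s_C$. It is later than $b$ and
earlier than $s_C$. Take $a_0$ and $P^0$ from Lemma~\ref{lem:open}, applied to
$P^\circ$. The kernel $P^0$ is a limit of kernels in $\cP_s$ that all give the
same $\kappa$, so \eqref{eq:key} also holds for $P^0$.

Let $\nu$ and $\nu'$ always play $a_0$ at $u$. Under $P^0$, none of their
trajectories visits both $u$ and $C$. By the first fact above, the left side of
\eqref{eq:key} does not depend on $\pi_u$. Neither does $\kappa$, but
$d^\pi_{P^0}(s)$ does, by Lemma~\ref{lem:open}. Hence
$\kappa(\nu)=\kappa(\nu')$. Since the action at $u$ does not affect $\kappa$, it
follows that $\kappa$ is constant over all strategies. By the third fact,
$\partial_{v,a}k=0$ for every dominator $v$ of $b$ and every $a$. So $k$ depends
only on the policy in $C$, and \eqref{eq:goal} holds.

\paragraph{Step 4: $s_C$ is settled.}
Let $I$ be any entrance of $s_C$, and fix $P\in\cP_s$ and $\pi$. We claim that
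$\kappa$ is constant on the strategies that never play an action of $I$ at $b$.

For each mixed action $a$, vary $q(a)$ in $(0,1)$. Keep fixed the conditional
laws of the successor of $(b,a)$ given that it is sure and given that it is
dead, as well as the rest of the kernel. The kernel stays in $\cP_s$, and
$\kappa$ does not change. Since $\eta_\pi$ vanishes on trajectories that miss
$C$, we have
\[
\E^\nu\eta_\pi=\sum_aq(a)\,\gamma_a(\nu),\qquad
d^\pi(s)=d^\pi(b)\sum_aq(a)\,\pi(a|b).
\]
Here $\gamma_a(\nu)$ does not depend on the varying numbers, and it is zero if
$\nu$ never plays $a$ at $b$. Both sides of \eqref{eq:key} are thus affine in
the varying numbers. If $I=\{a\}$ with $a$ mixed, compare the coefficients of
$q(a)$. If $I$ is the set of sure actions, compare the constant terms. For $\nu$
and $\nu'$ that avoid $I$, either comparison gives
$0=d^\pi(b)\pi(I|b)(\kappa(\nu)-\kappa(\nu'))$, which proves the claim.

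First apply the claim to strategies that follow $\pi$ except for an action
$a\notin I$ at $b$. This shows that there is a number $\xi_I=\xi_I(\pi)$,
independent of $P\in\cP_s$, with
\begin{equation}\label{eq:atb}
\partial_{b,a}k=\xi_I\qquad\text{for all }a\notin I .
\end{equation}
Next let $\nu$ follow $\pi$, except that it plays $a$ at a state $u$ earlier
than $b$ and an action outside $I$ at $b$. Then
$\xi_I=\kappa(\nu)=\partial_{u,a}k+\xi_I\,d^\nu(b)/d^\pi(b)$. Since $d^\pi(b)$
is affine in $\pi_u$, we have $d^\nu(b)=d^\pi(b)+\partial_{u,a}d^\pi(b)$.
Therefore
\begin{equation}\label{eq:before}
\partial_{u,a}k=-\xi_I\,\partial_{u,a}\log d_P^\pi(b)
\qquad\text{for all $u$ earlier than $b$, all $a$, and all }P\in\cP_s .
\end{equation}
We distinguish four cases.

\smallskip\noindent\emph{Case 1: $s_C$ is split.}
Here $d^\pi(b)$ is constant, so by \eqref{eq:before} the function $k$ does not
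depend on the policy at states earlier than $b$. By \eqref{eq:atb} for the two
entrances, $\partial_{b,a}k$ is constant on each of them. Together with
\eqref{eq:centered}, this shows that the differential of $k$ in $\pi_b$ is a
multiple of $\dd x_C$. So \eqref{eq:goal} holds.

\smallskip\noindent\emph{Case 2: $s_C$ has distinct entrances $I,I'$ and is not
split.}
We first show that $\xi_I=\xi_{I'}$. If $I\cup I'\ne\A$, this follows from
\eqref{eq:atb}. Otherwise some state is open for $b$. Lemma~\ref{lem:open} then
provides $u$, $a$ and $P\in\cP_s$ with $\partial_{u,a}\log d_P^\pi(b)\ne0$, and
the equality follows from \eqref{eq:before}. Since $I$ and $I'$ are disjoint,
$\partial_{b,a}k=\xi_I$ for all $a$, and \eqref{eq:centered} gives $\xi_I=0$. By
\eqref{eq:before}, $k$ depends only on the policy in $C$.

\smallskip
In the remaining two cases, $s_C$ is simple with entrance $I$. Let $W$ be the
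tangent space spanned by all directions at states outside $C\cup\{b\}$ and by
the directions $e_a-\pi_b$ at $b$ with $a\notin I$. The latter are
$|\A\setminus I|$ independent directions that preserve $w_C$, so they span the
kernel of $\dd w_C$ at $b$. Hence $W$ is the common kernel of $\dd w_C$ and of
$\dd\pi_u$ for $u\in C$.

\smallskip\noindent\emph{Case 3: $s_C$ is transparent.}
By \eqref{eq:reach} and \eqref{eq:transparent}, $x_C$ is a constant multiple of
$d^\pi(b)\pi(I|b)$. Thus $\partial_{u,a}\log x_C=\partial_{u,a}\log d^\pi(b)$
for $u$ earlier than $b$, and $\partial_{b,a}\log x_C=-1$ for $a\notin I$. At
the other states outside $C$, neither $k$ nor $x_C$ depends on the policy. By
\eqref{eq:atb} and \eqref{eq:before}, the form $\dd k+\xi_I\,\dd\log x_C$
vanishes on $W$. Since $\ker\dd y_C=W\cap\ker\dd x_C$, we get \eqref{eq:goal}.

\smallskip\noindent\emph{Case 4: $s_C$ is simple but not transparent.}
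It suffices to show that $\xi_I=0$, for then $\dd k$ vanishes on
$W=\ker\dd y_C$. Some dominator $v$ of $b$ is not simple. The probability of
reaching $b$ from $v$ does not depend on the policy at states earlier than $v$.
So for $u$ earlier than $v$, we may replace $d_P^\pi(b)$ by $d_P^\pi(v)$ in
\eqref{eq:before}.

If $v$ is not settled, let $u$ be a latest state that is open for $v$. It does
not dominate $v$, and hence does not dominate $s$, so $\partial_{u,a}k=0$ for
all $a$. Lemma~\ref{lem:open} and \eqref{eq:before} give $\xi_I=0$.

If $v$ is settled, it has at least two entrances. Let $u=b(v)$, and let $q$ now
denote the probabilities in \eqref{eq:reach} for $v$. There are a mixed action
$a$ at $u$ and another action with positive $q$. Consequently
\[
\partial_{u,a}\log d_P^\pi(v)=\frac{q(a)}{\sum_{a'}\pi(a'|u)\,q(a')}-1
\]
is strictly increasing in $q(a)$, which varies with $P\in\cP_s$. The left side
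of \eqref{eq:before} does not depend on $P$, so $\xi_I=0$. This completes the
proof of \eqref{eq:goal}.

\paragraph{Step 5: summing over states.}
The distribution $\pi_s$ is one of the coordinates $y_C$. By \eqref{eq:goal},
the differential of $\pi\mapsto k_s(\pi,\pi_s)$ therefore vanishes on
$\ker\dd y_C$. By Lemma~\ref{lem:factor}, this function is a $C^1$ function of
$y_C(\pi)$. Now sum \eqref{eq:k} over $s$, with $p=\pi_s$ and $P=P^\circ$. The
left side telescopes along $\prec$, so
\[
\Omega_{P^\circ}(\pi)=\Omega_{P^\circ}(\pi^\circ)
+\sum_Cd^\pi_{P^\circ}(C)\sum_{s\in C}k_s(\pi,\pi_s),
\]
where $\pi^\circ$ is the uniform policy. The probabilities of the blocks that
contain an initial state sum to one, so we can absorb the constant into these
blocks. This gives \eqref{eq:form}. \qed

\section{Proof of Theorem~\ref{thm:obj}}\label{app:obj}

For two trajectories with the same initial state, write
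$\delta_\pi=\rho_\pi(\tau)-\rho_\pi(\tau')$ and $\Delta_r=r(\tau)-r(\tau')$. The
objective \eqref{eq:objective} is the average under $Q$ of
\begin{equation}\label{eq:pair}
\sigma(\Delta_r)\,g(\delta_\pi)+\sigma(-\Delta_r)\,g(-\delta_\pi).
\end{equation}

\paragraph{Sufficiency}
For $g(z)=\log\sigma(\beta z)$, the unique maximizer of \eqref{eq:pair} over
$\delta_\pi\in\R$ is $\Delta_r/\beta$. By Theorem~\ref{thm:main}(i) with $M=0$,
every solution of \eqref{eq:problem} attains this value for all pairs. A
solution exists, so the maximizers of \eqref{eq:objective} are exactly the
policies for which $r-\beta\rho_\pi$ is a function of $s_0$. By \eqref{eq:grad}
such policies are critical, and by convexity they are solutions.

\paragraph{Necessity}
Let $(g,\rho)$ be exact. By convexity, every $\pi\in\Pi_+$ solves
\eqref{eq:problem} for some reward. We use two observations.

First, a solution for $r$ maximizes \eqref{eq:pair} over $\Pi_+$ for each single
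pair. To see this, let $Q$ tend to the point mass at that pair.

Second, for each initial state $s_0$, some pair starting at $s_0$ has
$\delta_\pi$ nonconstant in $\pi$. Otherwise, by locality, the objective would
not depend on $\pi_{s_0}$, so changing $\pi_{s_0}$ would turn solutions into
solutions. We could then choose a solution $\pi$ for the zero reward and a
solution $\pi'$ for the indicator reward of $(s_0,a)$, with
$\pi(a|s_0)>\pi'(a|s_0)$. As $\Omega_P(\pi)\le\Omega_P(\pi')$, the policy $\pi$
would be strictly better than $\pi'$ for the second reward, a contradiction.

Suppose that $P$ is not deterministic, and let $m$ be the reward
\eqref{eq:shaping}. For some $s_0$, the function $m(\tau)$ is not constant on
the trajectories from $s_0$. Take such a pair with $\Delta_m\ne0$, and any
$\pi\in\Pi_+$. If $\pi$ is a solution for $r$, it is also a solution for
$r+\lambda m$ for all $\lambda$. Letting $\lambda\Delta_m\to\infty$ in the first
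observation shows that $\pi$ maximizes $g(\delta_\pi)$. As $\pi$ was arbitrary,
$\delta_\pi$ is constant. Two trajectories from $s_0$ with equal values of $m$
can both be compared with a third that has a different value. So $\delta_\pi$ is
constant for all pairs from $s_0$, against the second observation.

Thus $P$ is deterministic. For an ordered pair $(\tau,\tau')$, consider the
relation
\[
G_{\tau\tau'}=\{(\Delta_r,\delta_\pi):\ \pi\text{ solves \eqref{eq:problem} for }r\}
\subseteq\R^2 .
\]
Its first coordinate takes every real value. Let $(\Delta,\delta)$ and
$(\Delta',\delta')$ belong to it, with $\Delta>\Delta'$. Adding the two
optimality inequalities from the first observation gives
\[
\big(\sigma(\Delta)-\sigma(\Delta')\big)
\big([g(\delta)-g(-\delta)]-[g(\delta')-g(-\delta')]\big)\ge0,
\]
so $\delta\ge\delta'$. Hence, outside a countable set of first coordinates,
$G_{\tau\tau'}$ is the graph of a nondecreasing function $\psi_{\tau\tau'}$.

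Since $T\ge2$, at least three trajectories start at each $s_0$. Any three
distinct ones $\tau_1,\tau_2,\tau_3$ have non-collinear indicator vectors in
$\{0,1\}^{\S\times\A}$. So $(r(\tau_1)-r(\tau_2),\,r(\tau_2)-r(\tau_3))$ takes
every value in $\R^2$, and
\[
\psi_{\tau_1\tau_2}(x)+\psi_{\tau_2\tau_3}(y)=\psi_{\tau_1\tau_3}(x+y)
\qquad\text{for almost all }(x,y).
\]
Monotone functions are locally integrable, so we may apply
$\partial_x-\partial_y$ in the sense of distributions. This gives
$\psi'_{\tau_1\tau_2}(x)=\psi'_{\tau_2\tau_3}(y)$, so the three functions are
almost everywhere affine with a common slope. By monotonicity, each relation is
exactly the graph of the corresponding affine function. Reversing a pair
preserves its slope. All pairs from $s_0$ therefore share one slope
$\lambda(s_0)$, which is nonzero by the second observation.

Fix a solution $\pi^0$ for the zero reward, and set
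\[
\tilde\rho_\pi(\tau)=\frac{\rho_\pi(\tau)-\rho_{\pi^0}(\tau)}{\beta\,\lambda(s_0)} .
\]
This score is local, and $r-\beta\tilde\rho_\pi$ is a function of $s_0$ whenever
$\pi$ is a solution for $r$. Since $\cP=\{P\}$, the regularizer is direct, and
Theorem~\ref{thm:main}(ii) gives \eqref{eq:form}. \qed

\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

Write $\ell=\phi^{-1}$.

\paragraph{(b) implies (a)}
On a deterministic tree, choose $c(s_0)$ so that the numbers
\begin{equation}\label{eq:solve}
\pi^\star(\tau)=\phi\big(\ell(\piref(\tau))+(r(\tau)-c(s_0))/\beta\big)
\end{equation}
sum to one over the trajectories from $s_0$. This is possible because the sum is
continuous in $c(s_0)$ and ranges over $(0,\infty)$. Every positive distribution
on the leaves of a tree comes from a positive policy, so (a) holds.

If $\ell=\alpha\log+\gamma$ on $(0,1)$, we use the usual Gibbs policy. Let $s'$
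be the successor of $(s,a)$, and let $Z=1$ after the last layer. Working
backwards, set
$\pi^\star(a|s)=\piref(a|s)e^{r(s,a)/(\alpha\beta)}Z(s')/Z(s)$, where $Z(s)$
normalizes. The product along a trajectory telescopes and gives \eqref{eq:mpo}.

\paragraph{(a) implies (b)}
We consider functions on trajectories modulo functions of $s_0$. Let
$\mathcal R$ be the subspace of classes of the form $\tau\mapsto r(\tau)$, and
let $n=|\S|(|\A|-1)=\dim\Pi_+$. Each class in $\mathcal R$ defines a linear
functional on the $n$-dimensional direction space of the occupancy polytope, and
every functional arises in this way. The kernel of this correspondence consists
of the null classes. By Lemma~\ref{lem:null} and \eqref{eq:shaping}, we have
$\dim\mathcal R=n$ if $P$ is deterministic, and $\dim\mathcal R>n$ otherwise.

Let $\Phi(\pi)$ be the class of
$\tau\mapsto\beta\ell(\pi(\tau))-\beta\ell(\piref(\tau))$. Statement (a) says
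that $\mathcal R\subseteq\Phi(\Pi_+)$. The map $\Phi$ is $C^1$, so its image has
Hausdorff dimension at most $n$. Hence $P$ is deterministic.

The trajectory probabilities from each $s_0$ now sum to one. This determines
$c(s_0)$ in \eqref{eq:solve} uniquely and, by the implicit function theorem,
continuously in $r$. So each element of $\mathcal R$ has a unique preimage under
$\Phi$, and the resulting map $\mathcal R\to\Pi_+$ is continuous and injective.
Its image is open by invariance of domain. The image is also closed, since it
equals $\Phi^{-1}(\mathcal R)$. As $\Pi_+$ is connected,
$\Phi(\pi)\in\mathcal R$ for every $\pi\in\Pi_+$.

Suppose that some state has two histories, and take an earliest such state. The
two histories either start at different states, or agree until they take
different actions at a common state. In both cases, they then visit disjoint
states until they merge. Extend them by a common continuation to histories
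$h,h'$ that end at a state $s$ of the last layer. Let $p,p'$ be the products of
the action probabilities along $h,h'$. Let $y=\pi(a|s)$ and $y'=\pi(a'|s)$ for
two actions $a\ne a'$. Every reward satisfies
$r(h,a)-r(h,a')=r(h',a)-r(h',a')$. Since $\Phi(\pi)\in\mathcal R$, the quantity
\begin{equation}\label{eq:cross}
\ell(py)-\ell(py')-\ell(p'y)+\ell(p'y')
\end{equation}
does not depend on $\pi$. Taking $y=y'$ shows that it is zero.

Every pair $p,p'>0$ with $p+p'<1$ is a limit of attainable pairs. If the initial
states differ or $|\A|\ge3$, give probabilities $p$ and $p'$ to the actions at
the first step where the histories differ. Otherwise $|\A|=2$ and $T\ge3$. Give
those actions probabilities $p/(p+p')$ and $p'/(p+p')$, and give probability
$p+p'$ to the action of each history at one other step. In all cases, let the
remaining action probabilities along $h$ and $h'$ tend to one.

By continuity, \eqref{eq:cross} vanishes whenever $p+p'<1$ and $y'=1-y$. Hence
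$\ell(py)-\ell(p(1-y))$ does not depend on $p\in(0,1)$. Differentiating in $p$
gives $X\ell'(X)=Y\ell'(Y)$ for all $X,Y>0$ with $X+Y<1$. So $x\ell'(x)$ is
constant on $(0,1)$, and the constant is positive because $\ell$ is increasing.
\qed

\section{Further discussion of boundary solutions}\label{app:boundary}

No reward identity can hold at a solution outside $\Pi_+$. Suppose that
$\Omega_P$ is extended to all policies and that a solution $\pi^\star$ for $r$
has $\pi^\star(a|s)=0$. Lowering $r(s,a)$ leaves the value of $\pi^\star$
unchanged and does not raise the value of any policy, so $\pi^\star$ remains a
solution. The indicator of $(s,a)$ is not null, because its expectation
$d^\nu(s,a)$ depends on $\nu$. By Lemma~\ref{lem:null}, no function of the
policy, local or not, satisfies \eqref{eq:identity} for both rewards. This is
the sequential form of the interior condition of \citet{pipano}.

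For the penalty \eqref{eq:bregman} on a tree, every solution over all policies
is positive. Indeed, the numbers $\pi(\tau)$ are linear in $d^\pi$, and
$\phi^{-1}(x)\to-\infty$ as $x\to0$. If $\pi(\tau)=0$ for some $\tau$, then
either the penalty is infinite, or it has slope $-\infty$ in the direction of
$d^{\piref}$. In neither case is $\pi$ optimal. Thus Theorem~\ref{thm:main}(i)
applies to all solutions for this penalty.

\end{document}
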